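# Counterfactual Stability Identifies Gumbel-Max Counterfactuals in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual stability was proposed as a categorical analogue of monotonicity. Unlike monotonicity, it does not identify counterfactuals in finite models: the Gumbel-Max structural causal model (SCM) is one stable model among many. We show that identification returns in high dimension. We study finite transition models in which a patient either dies or moves to a state consisting of a variable of interest and $n$ background components. The odds of death can be rescaled, and each component can be set by intervention. As $n$ grows, every stable SCM asymptotically gives the Gumbel-Max answer to every counterfactual query about the variable of interest, for all but a vanishing fraction of patients. This holds if and only if the odds ratios of the model are not all integer powers of one number. No functional form is assumed. We also prove a finite-$n$ bound showing what stability costs: when an intervention changes a survivor's state at all, it preserves essentially no more background components than an independent redraw would.

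## 1 Introduction

Two analysts are asked whether a patient who died would have survived under another treatment. They agree on every transition probability, and they accept the same qualitative principle about how outcomes respond to treatment. Must they give the same answer?

For binary outcomes, with monotonicity as the principle, they must (Pearl, 1999; Tian & Pearl, 2000). Oberst & Sontag (2019) proposed *counterfactual stability* as the corresponding principle for categorical outcomes, and showed that the Gumbel-Max SCM satisfies it. That model has become a common default for counterfactual analysis of Markov decision processes (MDPs). Their paper ends by asking how much its counterfactual trajectories depend on this choice, and which other SCMs are stable.

The answers so far have been discouraging. In a fixed finite model, stable SCMs can disagree (Haugh & Singal, 2023). Recent work therefore uses stability to narrow an interval of possible answers (Lally et al., 2026a,b).

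We show that this disagreement can disappear as the state gains components. A patient's state has many coordinates besides the few under study. Suppose that stability holds for the whole state. The other coordinates then constrain the counterfactuals of the variable of interest, even when they are independent of it among survivors and their distribution is unaffected by treatment.

Our main contribution is an *identification theorem* (Theorem 1). For a class of finite factored models, these constraints leave only the Gumbel-Max counterfactuals in the limit. There is exactly one exception, an arithmetic one, and in that case we construct a stable SCM that stays a fixed distance from Gumbel-Max in every dimension.

Our second contribution describes *what stability commits an analyst to* (Theorem 2). One might expect a treatment aimed at one component to leave unrelated components as they were. In these models no stable SCM behaves that way.

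Section 2 defines the model, Section 3 states the results, and Section 4 discusses related work. Complete proofs are in the appendix.

## 2 Preliminaries

### 2.1 Counterfactual Stability

**Notation:** We write $\delta_v$ for a point mass and $\mathrm{TV}$ for total variation distance.

Suppose each intervention $I$ prescribes a distribution $P_I$ on a finite set. An SCM for this family consists of a noise variable $U$ and outcomes $S_I=f(I,U)$ with $S_I\sim P_I$. Counterfactual queries concern the joint law of several $S_I$.

**Definition 1 (Counterfactual Stability; Oberst & Sontag, 2019).** An SCM is *stable* if for all $I,I'$, almost surely,
$$
S_I=\omega\neq\omega'=S_{I'}\quad\Longrightarrow\quad P_I(\omega)P_{I'}(\omega')>P_I(\omega')P_{I'}(\omega).
$$

This is the original condition with denominators cleared, so that zero probabilities are allowed.

Our outcome sets contain a terminal outcome $\dagger$, which we call death, with $P_I(\dagger)>0$. Let $a_I(\omega)=P_I(\omega)/P_I(\dagger)$ be the odds of $\omega$ against death. Our identification proof uses only two immediate consequences of stability, each holding almost surely.

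* **(S1)** If $S_I=\omega\ne\dagger$ and $a_{I'}(\omega)\ge a_I(\omega)$, then $S_{I'}\neq\dagger$.
* **(S2)** If $P_I$ and $P_{I'}$ agree conditionally on survival, and neither outcome is $\dagger$, then $S_I=S_{I'}$.

### 2.2 The Gumbel-Max SCM

Given positive random thresholds $T_\omega$ with $T_\dagger=1$, consider the rule
$$
S_I=\arg\min_\omega\ T_\omega/a_I(\omega). \tag{1}
$$
If the minimizer is almost surely unique, the rule is stable. Indeed, $S_I=\omega\ne\omega'=S_{I'}$ gives $T_\omega a_I(\omega')<T_{\omega'}a_I(\omega)$ and $T_{\omega'}a_{I'}(\omega)<T_\omega a_{I'}(\omega')$, and we multiply these inequalities.

The Gumbel-Max SCM is the case $T_\omega=e_\omega/e_\dagger$, where the $e_\omega$ are independent $\mathrm{Exp}(1)$ variables. The Gumbel noise is $-\log e_\omega$. Equivalently, the law of the thresholds is given by
$$
\mathbb P\big(T_\omega>f(\omega)\text{ for all }\omega\neq\dagger\big)=\frac1{1+\sum_{\omega\ne\dagger}f(\omega)},\qquad f\ge0. \tag{2}
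$$

### 2.3 Factored Transitions with a Terminal Outcome

A survivor's state consists of a variable of interest $y\in\mathcal Y$ and background components $x\in\mathcal X^n$. Here $\mathcal Y$ and $\mathcal X$ are finite sets with at least two elements. We fix the following data.

* A finite set $\mathcal P$ of distributions on $\mathcal Y$. It contains the point masses and some $p^*$ of full support, and is otherwise arbitrary.
* A finite set $\mathcal Q$ of at least two full-support distributions on $\mathcal X$. We write $\bar{\mathcal Q}$ for $\mathcal Q$ together with the point masses.
* Sets $C_1\subseteq C_2\subseteq\cdots\subseteq(0,\infty)$ of survival odds, whose union $C$ is dense. They may be finite and may grow arbitrarily slowly.

**Definition 2 (Factored Model).** In dimension $n$, the interventions are the triples $I=(c,p,z)\in C_n\times\mathcal P\times\bar{\mathcal Q}^n$, and
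$$
P_I(\dagger)=\frac1{1+c},\qquad P_I(y,x)=\frac c{1+c}\;p(y)\prod_{i=1}^n z_i(x_i).
$$
We write $Y_I\in\mathcal Y\cup\{\dagger\}$ for $S_I$ with the background components dropped.

We call $(c,p)$ a *treatment*. The *input* $z_i$ is the distribution that the parents of component $i$ assign to it. Point masses represent interventions that set a component's value among survivors. When $C_n$ is finite, the $P_I$ form a single finite transition table.

Patients differ in their inputs. We draw $Z\in\mathcal Q^n$ independently of the noise, with i.i.d. coordinates from a fixed full-support distribution on $\mathcal Q$.

## 3 Identification in High Dimension

Let $\mathcal A\subset C\times\mathcal P$ be a finite set of treatments. For an SCM $\mathcal M$ and inputs $z\in\mathcal Q^n$, define
$$
R^{\mathcal M}_{\mathcal A,z}=\text{the joint law of }\big(Y_{(c,p,z)}\big)_{(c,p)\in\mathcal A}.
$$
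This law determines every counterfactual query about the variable of interest under these treatments.

Let $G_{\mathcal A}$ be the corresponding law under the Gumbel-Max SCM on the small set $\mathcal Y\cup\{\dagger\}$. An analyst obtains it by ignoring the background. By (2), Gumbel-Max on the full state also has $R^{\mathcal M}_{\mathcal A,z}=G_{\mathcal A}$. We ask whether every stable SCM must.

### 3.1 Non-Identifiability in Fixed Dimension

In any fixed dimension the answer is no, even when all survival odds are available.

**Proposition 1.** *Fix $n\ge0$ and let $C_n=(0,\infty)$. There are a stable SCM $\mathcal M$, a set $\mathcal A$ of two treatments, and $z\in\mathcal Q^n$ such that $R^{\mathcal M}_{\mathcal A,z}\neq G_{\mathcal A}$.*

We therefore study the worst-case error over all stable SCMs in dimension $n$,
$$
\Delta_n(\mathcal A)=\sup_{\mathcal M\text{ stable}}\ \mathbb E_Z\,\mathrm{TV}\big(R^{\mathcal M}_{\mathcal A,Z},\,G_{\mathcal A}\big),
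$$
which is defined as soon as $\mathcal A\subseteq C_n\times\mathcal P$. The expectation is outside the distance, so errors for different patients cannot cancel.

### 3.2 The Identification Theorem

**Definition 3 (Lattice Model).** Let $\mathbb G$ be the multiplicative group generated by the odds ratios
$$
\frac{q(v)\,q'(v')}{q(v')\,q'(v)}\qquad\text{and}\qquad\frac{p(y)\,p^*(y')}{p(y')\,p^*(y)},
$$
where $q,q'\in\mathcal Q$, $v,v'\in\mathcal X$, $p\in\mathcal P$ and $p(y)p(y')>0$. Those of the first kind are the *background odds ratios*. The model is *lattice* if $\mathbb G=\{\rho^j:j\in\mathbb Z\}$ for some $\rho>1$.

Since $|\mathcal Q|\ge2$, the group is nontrivial, so a non-lattice model has $\mathbb G$ dense in $(0,\infty)$. Two odds ratios with incommensurable logarithms suffice. For example, if $\mathcal Q$ contains $(\frac13,\frac13,\frac13)$ and $(\frac16,\frac13,\frac12)$, then $2,3\in\mathbb G$, and the model is non-lattice for every $\mathcal P$.

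**Theorem 1 (Identification).**

*(a) If the model is non-lattice, then $\Delta_n(\mathcal A)\to0$ for every finite set of treatments $\mathcal A$.*

*(b) If the model is lattice, there are a set $\mathcal A$ of two treatments, a constant $\varepsilon>0$, and stable SCMs $\mathcal M_n$ such that $\mathrm{TV}(R^{\mathcal M_n}_{\mathcal A,z},G_{\mathcal A})\ge\varepsilon$ for all large $n$ and all $z\in\mathcal Q^n$.*

Part (a) assumes no symmetry, continuity or functional form for the SCM. It answers the opening question as follows. Under every stable SCM, and for all but a vanishing fraction of input vectors, the probability that a patient who died under $(c,p)$ would have survived under $(c',p')$ is
$$
1-\frac{1+c}{1+\sum_y\max\{cp(y),\,c'p'(y)\}}+o(1).
$$

The result extends to trajectories. Consider an MDP on $\mathcal Y\cup\{\dagger\}$ with $\dagger$ absorbing, in which each non-terminal state–action pair selects a treatment from $\mathcal A$. Each of $H$ steps is generated by a stable SCM with fresh noise. The inputs $Z^{(1)},\dots,Z^{(H)}$ are exogenous, each is distributed as $Z$, and they may depend on one another arbitrarily. Policies use the history in $\mathcal Y\cup\{\dagger\}$ and their own independent randomness.

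**Corollary 1 (Counterfactual Trajectories).** *Condition on the inputs and on the trajectory observed under a behavior policy. In expectation, the law of the counterfactual trajectory under any target policy is within total variation $H\Delta_n(\mathcal A)$ of the one given by the Gumbel-Max SCM on $\mathcal Y\cup\{\dagger\}$.*

The terminal outcome matters in Theorem 1. Suppose death also carried the background components, making the state a pure product. We could then pair the SCM of Proposition 1 at $n=0$ with an independent Gumbel-Max SCM for the background. Multiplying the two stability inequalities shows that the pair is stable, and its error does not depend on $n$.

### 3.3 Stable Counterfactuals Are All or Nothing

The next bound holds in every dimension and for every $z\in\mathcal Q^n$. Let $\kappa_i=\sum_v z_i(v)^2$ be the probability that two independent draws of component $i$ agree.

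**Theorem 2.** *Let $C_n=(0,\infty)$ and consider any stable SCM. Let $I=(c,p,z)$ with $z\in\mathcal Q^n$, and let $I'$ be any intervention. Choose $c_*$ such that*
$$\max\{a_I(y,x),a_{I'}(y,x)\}\le c_*\,p^*(y)\prod_i z_i(x_i)\quad\text{for all }(y,x).$$
*Let $\mathcal E$ be the event that $S_I\neq S_{I'}$ and neither is $\dagger$. On $\mathcal E$, let $A$ count the background components on which they agree. Then for all $u\ge0$,*
$$
\mathbb P\Big(\mathcal E\text{ and }A\ge\sum_i\kappa_i+u\Big)\le c_*^2\,e^{-2u^2/n}.
$$

For fixed treatments and inputs that differ in boundedly many places, $c_*$ can be chosen independently of $n$.

For instance, take $\mathcal Y=\{0,1\}$, $p^*$ uniform and $c=3$, and let the background be $n$ fair coins. Compare setting $y=0$ with setting $y=1$. Then $c_*=6$, and the patient survives in both worlds with probability at least $1/2$. So with probability at least $1/2-36e^{-2u^2/n}$, changing $y$ flips more than $n/2-u$ of the coins. This is true of every stable SCM.

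### 3.4 Idea of the Proof

We label the components at random and let $n\to\infty$. In the limit, a stable SCM becomes a random countable list of candidate states, each with a threshold. The outcome is selected from this list by rule (1).

Exchanging the inputs of two components preserves the population, and it rescales each candidate's threshold by a likelihood ratio. If the candidates have independent backgrounds, repeated exchanges move their thresholds independently. The list must then be a mixed Poisson process, which leads to (2).

The main difficulty is to derive this independence. Interventions that set components show that only boundedly many candidates can be appreciably correlated with any given tuple. We then use exchanges that fix the thresholds of that tuple while the threshold of a correlated candidate performs a random walk. Such a walk cannot preserve a finite measure unless it never moves, and we rule that case out.

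## 4 Related Work

Since Oberst & Sontag (2019), the Gumbel-Max SCM has been used for counterfactual explanations of sequential decisions (Tsirtsis et al., 2021), for language models (Ravfogel et al., 2024), and for nominal variables in larger causal models (Sinnott et al., 2026). Lorberbom et al. (2021) instead select a mechanism by optimizing a loss.

The closest work to ours is that of Haugh & Singal (2023). They encode stability as linear constraints and show that it does not single out Gumbel-Max in a given finite model. Lally et al. (2026a,b) give closed-form bounds on counterfactual transition probabilities under stability and related assumptions. Proposition 1 is in the same spirit. Theorem 1 shows that stability constraints across all rows of a large factored table can together determine the answer.

Gumbel noise is known to be unique within random-utility models (Yellott, 1977; see also Ravfogel et al., 2024). Those results assume an argmax form. Stability is also a strict version of weak monotonicity in mechanism design, which implies an argmax form on convex domains (Saks & Yu, 2005). Our domains may be finite, and we do not use that theorem.

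The last step of our proof follows the classical argument that independent displacements produce mixed Poisson processes (Dobrushin, 1956; Liggett, 1978; Ruzmaikina & Aizenman, 2005). Correlated displacements admit other, hierarchical invariant laws (Arguin & Aizenman, 2009), which is why independence has to be proved. The symmetry we use is a Maharam extension (Maharam, 1964). Janvresse et al. (2017) prove Poisson rigidity for point processes invariant under certain transformations preserving an infinite measure, assuming moments of all orders. Here finiteness of moments is part of the conclusion. Theorem 2 is analogous to the link between superconcentration and chaos (Chatterjee, 2014), though its proof is elementary.

## 5 Conclusion

In non-lattice factored models with a terminal outcome, counterfactual stability asymptotically identifies counterfactuals, and they are those of the Gumbel-Max SCM. An analyst who accepts stability for the full state has, in the limit, no further choice to make about the variable of interest. An analyst who expects treatments to leave unrelated components alone must give up stability for the full state.

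Several questions remain. Our proof of Theorem 1(a) uses compactness and gives no rate, and the exceptional inputs may depend on the SCM. Corollary 1 does not cover background outcomes that feed into later inputs. We also do not know whether interventions that set background components are necessary for identification.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 1

The Gumbel-Max thresholds $(T_\omega)_{\omega\neq\dagger}$ on the full state have a positive continuous density. Fix $y\ne y'$, $x$ and $z\in\mathcal Q^n$, and put $\omega=(y,x)$ and $\omega'=(y',x)$.

Choose a small compact box of threshold vectors on which, for each of the finitely many pairs in $\mathcal P\times\bar{\mathcal Q}^n$, the minimizer in (1) among survivor states is constant. Take $T_\omega$ and $T_{\omega'}$ so small relative to the other thresholds that $\omega$ and $\omega'$ are the minimizers for $(\delta_y,z)$ and $(\delta_{y'},z)$. On this box, each $S_I$ depends on a single threshold.

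On the box, add $\varepsilon h(T_\omega)h'(T_{\omega'})$ to the density. Here $h$ and $h'$ equal $-1$ on the lower half of the corresponding side and $+1$ on the upper half. For small $\varepsilon$ this is a density with the same one-dimensional marginals on the box. Rule (1) therefore still defines a stable SCM for the model.

Choose $c,c'$ so that $c\prod_i z_i(x_i)$ and $c'\prod_i z_i(x_i)$ are the midpoints of the two sides. The probability of death under both $(c,\delta_y,z)$ and $(c',\delta_{y'},z)$ has strictly increased. ∎

### A.2 Proof of Theorem 1(a)

Let $\mathcal M_n$ be any sequence of stable SCMs. It suffices to show that every subsequence has a further subsequence along which $\mathbb E\,\mathrm{TV}(R^{\mathcal M_n}_{\mathcal A,Z},G_{\mathcal A})\to0$. To control the dependence on $Z$, we run two copies $r=1,2$ of $\mathcal M_n$, with the same $Z$ and independent noise.

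#### Passing to infinitely many components

Let $\mathbb I=\mathcal Q\times\mathbb N$ and $\mathbb I_m=\mathcal Q\times\{1,\dots,m\}$. The index $(q,j)$ has *type* $q$, and we put $z^\circ_{(q,j)}=q$. Let $\mu=\bigotimes_{i\in\mathbb I}z_i^\circ$. On $\Omega=\mathcal Y\times\mathcal X^{\mathbb I}$, let $\nu$ be counting measure times $\mu$.

In this subsection an intervention is a triple $I=(c,p,z)$, where $c\in C$, $p\in\mathcal P$, and $z\in\bar{\mathcal Q}^{\mathbb I}$ differs from $z^\circ$ in finitely many places. There are countably many interventions. We now normalize odds by the baseline inputs:
$$
a_I(y,x)=c\,p(y)\prod_i\frac{z_i(x_i)}{z_i^\circ(x_i)}.
$$
A *probe* is a function $a$ of this form with any $c\ge0$. It depends on finitely many coordinates, and its mass $|a|=\int a\,d\nu$ equals $c$.

For a permutation $\sigma$ moving finitely many indices, put
$$
w_\sigma(x)=\prod_i\frac{z_i^\circ(x_{\sigma(i)})}{z_i^\circ(x_i)},\qquad (y,x)\circ\sigma=(y,x\circ\sigma),\qquad \dagger\circ\sigma=\dagger .
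$$
Reindexing the finite products gives
$$
a_{(c,p,z)}(y,x\circ\sigma)=a_{(c,p,z\circ\sigma^{-1})}(y,x)\,/\,w_\sigma(x). \tag{3}
$$

Given $Z$, list the positions with $Z_i=q$ in uniformly random order, and label the $j$-th one $(q,j)$. For each intervention $I$, modify $Z$ at the labelled positions as $z$ prescribes. Run copy $r$, and record its outcome with the background indexed by labels. Use default values for anything undefined. Any fixed finite set of coordinates of these records is defined with probability tending to one.

The records form a random element of a countable product of copies of the compact space $\Omega\cup\{\dagger\}$. Pass to a subsequence along which they converge in law, and call the limit $(S_I^r)$.

**Lemma 1.** *The limit has the following properties.*

1. *For all $I,I'$, the outcomes $S^1_I$ and $S^2_{I'}$ are independent. Each $S_I^r$ equals $\dagger$ with probability $1/(1+c)$ and has density $a_I/(1+c)$ on $\Omega$ with respect to $\nu$.*
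2. *Each copy satisfies (S1) and (S2).*
3. *For every $\sigma$, the array $\big(S^r_{(c,p,z\circ\sigma^{-1})}\circ\sigma\big)_{r,c,p,z}$ has the same law as $\big(S^r_{(c,p,z)}\big)_{r,c,p,z}$.*

*Proof.* Given $Z$ and the labels, the copies are independent. The law of any finitely many defined coordinates of one record does not depend on $Z$ or on the labels. This gives 1.

The normalization divides $a_I(\omega)$ and $a_{I'}(\omega)$ by the same positive number. Violations of (S1) or (S2) are countable unions of events involving finitely many coordinates, and each such event has probability tending to zero. This gives 2.

For 3, condition on the number of positions of each type. The labelling is then a uniformly random bijection $\tau$ from a fixed set of labels to $\{1,\dots,n\}$. The record for $z$ uses the input $z\circ\tau^{-1}$ and reports the background as $x\circ\tau$. With probability tending to one, the labels include all indices moved by $\sigma$. In that case $\tau\circ\sigma$ has the same law as $\tau$, and substituting it produces the transformed array. ∎

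#### The point process of candidate states

We consider points $(t,r,y,x)\in(0,\infty)\times\{1,2\}\times\Omega$ and call $t$ the *level*. For a point process of this kind, let $N^r(a)$ count the points of copy $r$ with $t\le a(y,x)$.

**Lemma 2.** *There is a point process $\Pi$, determined by $(S_I^r)$, with the following properties.*

1. *The points of each copy have intensity $dt\otimes\nu$.*
2. *For all probes $a,a'$,*
$$\mathbb P\big(N^1(a)=N^2(a')=0\big)=\frac1{(1+|a|)(1+|a'|)}. \tag{4}$$
3. *The law of $\Pi$ is invariant under each map $\Phi_\sigma(t,r,y,x)=(t/w_\sigma(x),\,r,\,y,\,x\circ\sigma)$.*
4. *Let $T_y^r$ be the least level among points with marks $(r,y)$. Almost surely, $Y^r_{(c,p,z^\circ)}=\dagger$ if $T^r_y>cp(y)$ for all $y$, and otherwise $Y^r_{(c,p,z^\circ)}$ minimizes $T_y^r/p(y)$.*

*Proof.* Fix a copy and drop $r$. A *cell of depth $m$* is a subset of $\Omega$ obtained by fixing $y$ and the coordinates in $\mathbb I_m$. For a cell $B$, let
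$$e(B)=\inf\{a_I(S_I):S_I\in B\},\qquad\inf\emptyset=\infty.$$
Let $T(\omega)$ be the nondecreasing limit of $e(B)$ along the cells containing $\omega$. The function $T$ is lower semicontinuous on the compact space $\Omega$. The points of this copy are the pairs $(T(\omega),\omega)$ with $T(\omega)<\infty$. Until we have excluded level zero, let $N(a)$ count only those $\omega$ with $a(\omega)>0$.

If $S_I\ne\dagger$, then $T(S_I)\le a_I(S_I)$. Conversely, suppose $T(\omega)<a_I(\omega)$. Take a cell $B\ni\omega$ on which $a_I$ is constant. Since $e(B)\le T(\omega)$, some $S_{I'}\in B$ has $a_{I'}(S_{I'})<a_I(S_{I'})$. By (S1), $S_I\neq\dagger$.

Hence, for a probe $a$ with parameters $(c,p,z)$ and for $c'<c<c''$ with $c',c''\in C$,
$$
S_{(c',p,z)}\ne\dagger\ \Longrightarrow\ N(a)\ge1\ \Longrightarrow\ S_{(c'',p,z)}\neq\dagger. \tag{5}
$$
Lemma 1(1) and the density of $C$ now give (4).

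For a cell $B$, the function $t\mathbf 1_B$ is a probe of mass $t\nu(B)$. The number of depth-$m$ subcells of $B$ that meet $\{T\le t\}$ increases to $N(t\mathbf 1_B)$ as $m\to\infty$. By (4), its expectation is
$$
\sum_{B'\subseteq B}\frac{t\nu(B')}{1+t\nu(B')}\longrightarrow t\nu(B),
$$
because the largest cell mass tends to zero. So $\mathbb E N(t\mathbf 1_B)=t\nu(B)$. This proves 1. In particular, there are no points at level zero and only finitely many below any level.

Property 3 follows from Lemma 1(3) and (3), since $w_\sigma$ is constant on sufficiently deep cells.

For 4, put $t_*=\min_yT_y/p(y)$, which has a continuous law by (4). By (5), the outcome under $(c,p,z^\circ)$ is $\dagger$ for $c<t_*$ and is a survivor state for $c>t_*$. By (S2), that state $(y,x)$ is the same for all $c\in C$ above $t_*$. It satisfies $T(y,x)\le cp(y)$. Let $c\downarrow t_*$. ∎

#### The effect of repeated exchanges

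For $q\ne q'$ write $\ell=\log(q'/q)$, a nonconstant function on $\mathcal X$. The transposition of an index $i$ of type $q$ with an index $i'$ of type $q'$ has
$$
\log w_\sigma(x)=\ell(x_i)-\ell(x_{i'}). \tag{6}
$$
Let $\sigma_L$ consist of $L$ such transpositions for each unordered pair $q\neq q'$, all disjoint. For $x\sim\mu$, put $W_L=w_{\sigma_L}(x)$ and $F_L(t)=\mathbb P(W_L\ge t)$. The variable $W_L$ is a product of $L$ independent copies of $W_1$, which is nonconstant and has mean one.

**Lemma 3.** *We have $\int_0^\infty F_L=1$ and $\int_0^\infty F_L^2\to0$. For every background odds ratio $\rho$,*
$$
\int_0^\infty\big|\rho^{-1}F_L(t/\rho)-F_L(t)\big|\,dt\to0. \tag{7}
$$

*Proof.* The first integral is $\mathbb EW_L$. With $W_L'$ an independent copy, the second is $\mathbb E\min(W_L,W_L')\le(\mathbb E\sqrt{W_1})^{2L}\to0$.

The function $F_L$ is the density of a uniform variable on $(0,1)$ times a product $\tilde W_L$ of $L$ independent size-biased copies of $W_1$. So for (7) it suffices to show that the laws of $\tilde W_L$ and $\rho\tilde W_L$ merge in total variation.

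Assume $\rho\ne1$. By (6), each factor has two atoms with ratio $\rho$. Its law is therefore a mixture in which the uniform law on these two atoms has positive weight. Condition on which factors use this component, and on the values of the others. Then $\tilde W_L$ is a constant times $\rho^{\mathrm{Bin}(K,1/2)}$, where $K\to\infty$ in probability. The distance between $\mathrm{Bin}(K,1/2)$ and its shift by one tends to zero as $K\to\infty$. ∎

#### Few candidates can be correlated

List the points as $(t_j,r_j,y_j,x^j)$ in order of level, breaking ties uniformly at random. If there are finitely many, pad the list with constant dummy entries, which we ignore below. Call $(x_i^j)_j$ the *column* at index $i$.

A permutation that preserves types has $w_\sigma=1$. By Lemma 2(3), the columns are therefore exchangeable within each type, jointly with $(t_j,r_j,y_j)_j$. De Finetti's theorem for partially exchangeable families (Aldous, 1985, §3) gives two conclusions.

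* The empirical law of the columns of type $q$ converges almost surely to a random law $M_q$.
* Given the σ-field $\mathcal G$ generated by $(t_j,r_j,y_j)_j$ and $(M_q)_q$, the columns are independent, and those of type $q$ have law $M_q$.

We write $(\xi_j)_j$ for a column drawn from $M_q$. By Lemma 2(1) and the law of large numbers, each $\xi_j$ has law $q$. The joint law of finitely many $\xi_j$ is a limiting frequency in the corresponding sequences $x^j$, so $\Phi_\sigma$ does not change it. Call a tuple of distinct points *free* if its entries are independent under $M_q$ for every $q$.

The *$c$-window* is the set of points of either copy with $t_j\le cp^*(y_j)$. Let $N_c$ be its size. Fix $q$ and $v$, and put $u=q(v)\in(0,1)$. Say that a point *passes $m$ tests* if its background equals $v$ at $(q,1),\dots,(q,m)$. Let $N_{c,m}$ count the points of the window that pass. This count corresponds to a probe of mass $s=cu^m$, so Lemma 2 gives
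$$
\mathbb P(N_{c,m}=0)=(1+s)^{-2},\qquad \mathbb E(N_{c,m}-1)^+=2s-1+(1+s)^{-2}\le3s^2. \tag{8}
$$

**Lemma 4.** *Almost surely the following holds for all $q$, $v$, $\varepsilon>0$ and all functions $h$ of a column with $|h|\le1$. At most $2/\varepsilon^2$ points $l$ satisfy*
$$\big|\mathrm{Cov}_{M_q}(\mathbf 1\{\xi_l=v\},h)\big|\ge\varepsilon.$$

*Proof.* For $j\neq l$ and every $m$, (8) gives
$$
\mathbb E\big[\mathbf 1\{j,l\text{ are in the $c$-window}\}\,M_q(\xi_j=\xi_l=v)^m\big]\le\mathbb P(N_{c,m}\ge2)\le3c^2u^{2m}.
$$
Letting $m\to\infty$ and then $c\to\infty$ shows that $M_q(\xi_j=\xi_l=v)\le u^2$ almost surely.

Thus the vectors $\mathbf 1\{\xi_l=v\}-u$ in $L^2(M_q)$ have norm at most one and pairwise nonpositive inner products. A sum of $d$ of them has norm at most $\sqrt d$. If each has inner product at least $\varepsilon$ with $h$, then $d\varepsilon\le\sqrt d$. Apply this to $h$ and to $-h$. ∎

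#### All candidates are independent

**Lemma 5.** *Almost surely every finite tuple of distinct points is free. Consequently, given $\mathcal G$, the backgrounds $x^j$ are i.i.d. with law $\mu$.*

*Proof.* We prove the following statement by induction on $k$.

> $(\mathrm H_k)$ Almost surely every $k$-tuple is free, and $\mathbb E\binom{N_c}{j}=(j+1)c^j$ for all $c>0$ and $0\le j<k$.

The case $k=1$ is trivial. Assume $(\mathrm H_1),\dots,(\mathrm H_k)$.

**Step 1: The $k$-th moment is finite.** For integers $N\ge0$,
$$
\sum_{j<k}(-1)^j\binom Nj=\mathbf 1\{N=0\}+(-1)^{k-1}\frac kN\binom Nk,
$$
where the last term is zero if $N=0$. For $j<k$, freeness gives $\mathbb E\binom{N_{c,m}}j=(j+1)s^j$. Comparing with the power series of $(1+s)^{-2}$ in (8), we get
$$
\mathbb E\Big[\frac k{N_{c,m}}\binom{N_{c,m}}k\Big]=(k+1)s^k+O(s^{k+1}).
$$
Given $\mathcal G$, each $k$-subset $J$ of the window passes with probability $u^{mk}$. Dividing by this number and letting $m\to\infty$ gives
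$$
\mathbb E\sum_J\mathbb E\Big[\frac k{N_{c,m}}\ \Big|\ \mathcal G,\ \text{all of $J$ passes}\Big]\longrightarrow(k+1)c^k. \tag{9}
$$

Under this conditioning, another point $l$ passes with probability $\theta_{J,l}^m$, where
$$\theta_{J,l}=M_q(\xi_l=v\mid\xi_j=v\text{ for all }j\in J).$$
The window is finite. So the inner expectation in (9) tends to $k/(k+d_J)$, where $d_J$ counts the other points of the window with $\theta_{J,l}=1$.

For each such point, $\mathbf 1\{\xi_l=v\}$ has covariance $u^k(1-u)$ with $\mathbf 1\{\xi_j=v\text{ for all }j\in J\}$. By Lemma 4, $d_J$ is bounded by a deterministic constant. Fatou's lemma now gives $\mathbb E\binom{N_c}k<\infty$.

If all $(k+1)$-tuples are free, then $d_J=0$, and dominated convergence in (9) gives $\mathbb E\binom{N_c}k=(k+1)c^k$. It remains only to prove this freeness.

**Step 2: A finite invariant measure.** Let $J$ be an ordered $k$-tuple and $l$ another point. Call $(J,l)$ *$\varepsilon$-linked* if for some $q$, $v$ and $\alpha\in\mathcal X^k$,
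$$
\big|\mathrm{Cov}_{M_q}(\mathbf 1\{\xi_l=v\},\mathbf 1\{\xi_J=\alpha\})\big|\ge\varepsilon.
$$
Since $J$ is free, any $(J,l)$ that is not free is $\varepsilon$-linked for some $\varepsilon>0$.

Being $\varepsilon$-linked depends only on limiting frequencies. Hence the intensity measure of $\varepsilon$-linked tuples is invariant under applying $\Phi_\sigma$ to all $k+1$ points. Let $\lambda$ be its restriction to tuples with $J$ in the $c$-window, with no restriction on the level of $l$. By Lemma 4 and Step 1, $\lambda$ is finite. Suppose that it is nonzero.

Fix $q\neq q'$ and $\ell=\log(q'/q)$. Choose disjoint blocks $b=1,2,\dots$ of indices, each consisting of $i_1,i_2$ of type $q$ and $i_3,i_4$ of type $q'$. For the permutation $\tau_b=(i_1\,i_3)(i_2\,i_4)$,
$$
\log w_{\tau_b}(x)=\ell(x_{i_1})+\ell(x_{i_2})-\ell(x_{i_3})-\ell(x_{i_4}).
$$
Let $D_b$ be the set of tuples with $w_{\tau_b}(x^j)=1$ for all $j\in J$. The involution $\Phi_{\tau_b}$ maps $D_b$ to itself, and on $D_b$ it fixes the levels of $J$. So the map $\Psi_b$ that equals $\Phi_{\tau_b}$ on $D_b$ and the identity elsewhere preserves $\lambda$.

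The composition $\Psi_1\circ\dots\circ\Psi_L$ subtracts $\eta_1+\dots+\eta_L$ from $\log t_l$, where
$$\eta_b=\mathbf 1_{D_b}\log w_{\tau_b}(x^l).$$
Normalize $\lambda$ to a probability measure. The law of $\log t_l$ is preserved, so these sums are tight.

The choice of tuples is $\mathcal G$-measurable. Hence, under $\lambda$ and given the levels and limiting frequencies, the $\eta_b$ are i.i.d. Sums of i.i.d. variables tend to infinity in absolute value, in probability, unless the variables are almost surely zero. We conclude that $\eta_1=0$ for $\lambda$-almost every tuple.

**Step 3: The form of a linked tuple.** For $\lambda$-almost every tuple, Step 2 has the following consequence. Let $(\alpha^1,v^1),(\alpha^2,v^2)$ be values of $(\xi_J,\xi_l)$ with positive probability under $M_q$. Let $(\alpha^3,v^3),(\alpha^4,v^4)$ have positive probability under $M_{q'}$. If $\{\alpha^1_j,\alpha^2_j\}=\{\alpha^3_j,\alpha^4_j\}$ as multisets for every $j\in J$, then
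$$
\ell(v^1)+\ell(v^2)=\ell(v^3)+\ell(v^4). \tag{10}
$$

Since $J$ is free, every $\alpha\in\mathcal X^k$ has positive probability under both laws. Take all four $\alpha$'s equal, with $v^1=v^2$ and $v^3=v^4$. Then (10) shows that there is a single function $\varphi$ with
$$\ell(\xi_l)=\varphi(\xi_J)\quad\text{almost surely under both $M_q$ and $M_{q'}$.}$$

By (10) again, $\varphi(\alpha)+\varphi(\alpha')$ is unchanged when $\alpha$ and $\alpha'$ exchange a coordinate. Exchanging coordinates one at a time with a fixed reference vector shows that $\varphi(\alpha)=\sum_{j\in J}\varphi_j(\alpha_j)$ for some functions $\varphi_j$.

If $k\ge2$, all pairs are free. Therefore
$$\mathrm{Var}_q(\ell)=\sum_{j\in J}\mathrm{Cov}_{M_q}\big(\ell(\xi_l),\varphi_j(\xi_j)\big)=0,$$
which contradicts $q\ne q'$. So $\lambda=0$ for all $c$ and $\varepsilon$, and all $(k+1)$-tuples are free.

**Step 4: The case $k=1$.** Here Step 3 gives $\ell(\xi_l)=\varphi(\xi_j)$ under both laws. The known marginals imply $\sum_v q(v)e^{\varphi(v)}=1$ and $\sum_v q'(v)\varphi(v)=\sum_v q'(v)\ell(v)$. Thus $\mathrm{KL}(q'\,\|\,qe^\varphi)=0$, and $\varphi=\ell$.

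This holds for every $c$, $\varepsilon$ and $q\neq q'$. By (6), almost surely every non-free pair has $w_{\sigma_L}(x^j)=w_{\sigma_L}(x^l)$. So $\Phi_{\sigma_L}$ preserves the ratio of the two levels.

Fix $R\ge1$, and select the points $j$ that belong to a non-free pair $(j,l)$ with $t_l\le Rt_j$. The selection is $\mathcal G$-measurable and almost surely commutes with $\Phi_{\sigma_L}$. Let $\beta(dt)\le2|\mathcal Y|\,dt$ be the intensity of the selected levels, and put $b(s)=\beta((0,s])$. Invariance gives
$$
b(s)=\int F_L(t/s)\,\beta(dt)\quad\text{for every }L.
$$
By (7), $b(\rho s)/(\rho s)=b(s)/s$ for each background odds ratio $\rho$. Some such $\rho$ is less than one.

On the other hand, a selected point below level $s$ lies together with its partner in the $c$-window for $c=Rs/\min_y p^*(y)$. By (8) with $m=0$,
$$b(s)\le\mathbb E\big[N_c\mathbf 1\{N_c\ge2\}\big]\le6c^2.$$
So $b(s)/s\to0$ as $s\to0$. Together with the scaling identity, this forces $b\equiv0$. Since $R$ was arbitrary, all pairs are free. ∎

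#### The law of the thresholds

For $f:\{1,2\}\times\mathcal Y\to[0,\infty)$, let $V(f)=\mathbb P(T^r_y>f(r,y)\text{ for all }r,y)$.

**Lemma 6.** *If the model is non-lattice, then*
$$V(f)=\prod_{r=1,2}\frac1{1+\sum_yf(r,y)}.$$

*Proof.* Apply $\Phi_{\sigma_L}$ and condition on $\mathcal G$. By Lemma 5,
$$
V(f)=\mathbb E\prod_j(1-\pi_j),\qquad \pi_j=F_L\big(t_j/f(r_j,y_j)\big),
$$
with $F_L(\infty)=0$. The product differs from $\exp(-\sum_j\pi_j)$ by at most $\sum_j\pi_j^2$. This error has expectation $\big(\sum_{r,y}f(r,y)\big)\int F_L^2$, which tends to zero.

For $s>0$, define
$$
\Gamma^L_{r,y}(s)=\frac1s\sum_{j:\,(r_j,y_j)=(r,y)}F_L(t_j/s),
$$
which has mean one. Omitting terms with $f(r,y)=0$, we have shown that
$$
V(f)=\lim_{L\to\infty}\mathbb E\exp\Big(-\sum_{r,y}f(r,y)\,\Gamma^L_{r,y}\big(f(r,y)\big)\Big). \tag{11}
$$

Write $\approx$ between two sequences indexed by $L$ if their difference tends to zero in $L^1$. Fix $r$, and drop $r$ and $L$ from the notation. We show that $\Gamma_y(s)\approx\Gamma_{y'}(s')$ for all $y,y',s,s'$.

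Let $\mathbb K$ be the set of $\rho>0$ such that $\Gamma_y(\rho s)\approx\Gamma_y(s)$ for all $y$ and $s$. It is a group, and by (7) it contains the background odds ratios. It is also closed. Indeed, $s\Gamma_y(s)$ is nondecreasing with mean $s$, so for $s<s'$ and every $L$,
$$\mathbb E|\Gamma_y(s')-\Gamma_y(s)|\le2(1-s/s').$$

We next claim that for $c>0$, $p\in\mathcal P$ and $y,y'$ in the support of $p$,
$$
\Gamma_y(cp(y))\approx\Gamma_{y'}(cp(y')). \tag{12}
$$
The vector $(\Gamma_y(cp(y)))_y$, indexed by the support, is tight. Let $(\gamma_y)$ be any subsequential limit in law, and put $\bar\gamma=\sum_yp(y)\gamma_y$.

Take a background odds ratio $\rho<1$. Apply (11) to the probes $\rho^mcp$ and $\rho^mcp(y)\delta_y$, with $f=0$ on the other copy. Since $\rho\in\mathbb K$, equation (4) shows that each $\gamma$ among $\bar\gamma$ and the $\gamma_y$ satisfies $\mathbb Ee^{-u\gamma}=1/(1+u)$ along a sequence $u\downarrow0$.

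Monotone convergence, applied to $(1-e^{-u\gamma})/u$ and then to $(e^{-u\gamma}-1+u\gamma)/u^2$, gives $\mathbb E\gamma=1$ and $\mathbb E\gamma^2=2$. Hence
$$\sum_yp(y)\,\mathbb E(\gamma_y-\bar\gamma)^2=2-2=0.$$
Nonnegative variables that converge in law, with their means converging to the mean of the limit, are uniformly integrable. So the differences tend to zero in $L^1$ along the subsequence. This proves (12).

Fix $y_0$ and put $\Gamma(c)=\Gamma_{y_0}(cp^*(y_0))$. With $p=p^*$, (12) gives $\Gamma_y(s)\approx\Gamma(s/p^*(y))$ for all $y$ and $s$. With a general $p$, it then gives
$$\Gamma\big(cp(y)/p^*(y)\big)\approx\Gamma\big(cp(y')/p^*(y')\big)\quad\text{for all }c>0.$$
So $\mathbb K$ also contains the odds ratios of the second kind. Thus $\mathbb K\supseteq\mathbb G$. Since $\mathbb G$ is dense and $\mathbb K$ is closed, $\mathbb K=(0,\infty)$. It follows that $\Gamma_y(s)\approx\Gamma(1)$ for all $y$ and $s$.

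By (11), $V(f)$ therefore depends only on the two sums $\sum_yf(r,y)$. Move each sum onto $y_0$ and apply (4). ∎

#### Completing the proof

By Lemma 6 and (2), the vectors $(T_y^1)_y$ and $(T_y^2)_y$ are independent Gumbel-Max threshold vectors. By Lemma 2(4), the two copies' limiting response vectors on $\mathcal A$ are independent with law $G_{\mathcal A}$.

At finite $n$, these response vectors are conditionally independent given $Z$, each with law $R^{\mathcal M_n}_{\mathcal A,Z}$. So for each of the finitely many possible values $\mathbf y$, along our subsequence,
$$
\mathbb E\,R^{\mathcal M_n}_{\mathcal A,Z}(\mathbf y)\to G_{\mathcal A}(\mathbf y),\qquad \mathbb E\big[R^{\mathcal M_n}_{\mathcal A,Z}(\mathbf y)^2\big]\to G_{\mathcal A}(\mathbf y)^2.
$$
Hence $R^{\mathcal M_n}_{\mathcal A,Z}(\mathbf y)\to G_{\mathcal A}(\mathbf y)$ in $L^2$. Summing over $\mathbf y$ completes the proof. ∎

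### A.3 Proof of Theorem 1(b)

Let $\mathbb G=\{\rho^j:j\in\mathbb Z\}$ with $\rho>1$. We first construct a positive random function $\Gamma$ on $(0,\infty)$. With a small probability $\eta$, set
$$
\Gamma(s)=B\exp\big(\epsilon\sin(2\pi\log_\rho s+\Theta)\big),\qquad 0<\epsilon<\frac{\log\rho}{2\pi},
$$
where $B$ and $\Theta$ are independent and uniform on $[1,2]$ and $[0,2\pi]$.

In this case $\Gamma(s)$ has a bounded, compactly supported density $g$ that does not depend on $s$. Choose $\eta\in(0,1)$ with $\eta g(t)\le e^{-t}$ for all $t>0$. With the remaining probability, let $\Gamma$ be a constant drawn from the density $(e^{-t}-\eta g(t))/(1-\eta)$. The resulting function has these properties:

* $\Gamma(s)\sim\mathrm{Exp}(1)$ for each $s$;
* $\Gamma(\rho s)=\Gamma(s)$;
* $s\mapsto s\Gamma(s)$ is an increasing bijection of $(0,\infty)$;
* the law of $\Gamma$ is invariant under rescaling its argument.

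Fix $q_0\in\mathcal Q$ and let $b(y,x)=p^*(y)\prod_iq_0(x_i)$. Take independent $\mathrm{Exp}(1)$ variables $e_\omega$, independent of $\Gamma$. For $\omega\ne\dagger$, define $T_\omega$ by
$$T_\omega\,\Gamma\big(T_\omega/b(\omega)\big)=e_\omega,$$
and use rule (1). Ties have probability zero, so the rule is stable.

We check its marginals. By the definition of $\mathbb G$, for each $I$ the nonzero values of $a_I/b$ lie in a single coset $s_I\mathbb G$. Therefore
$$
\mathbb P\big(T_\omega/a_I(\omega)>u\mid\Gamma\big)=\exp\big(-a_I(\omega)\,u\,\Gamma(us_I)\big).
$$
Given $\Gamma$, a common increasing transformation thus turns these ratios into independent exponentials with rates $a_I(\omega)$. The minimizing survivor state has law $a_I/c$ and is independent of the minimum. The minimum exceeds one with probability $\mathbb Ee^{-c\Gamma(s_I)}=1/(1+c)$. So $S_I\sim P_I$.

Finally, take $y\ne y'$ and $c,c'\in C$ such that $s=c/p^*(y)$ and $s'=c'/p^*(y')$ satisfy $s/s'\notin\mathbb G$. Then $\Gamma(s)\ne\Gamma(s')$ with positive probability. For $z\in\mathcal Q^n$, the interventions $(c,\delta_y,z)$ and $(c',\delta_{y'},z)$ have disjoint survivor supports. Their cosets are a common multiple of $s\mathbb G$ and $s'\mathbb G$.

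By scale invariance and strict convexity, the probability of death under both is
$$
\mathbb E\,e^{-c\Gamma(s)-c'\Gamma(s')}<\mathbb E\,e^{-(c+c')\Gamma(s)}=\frac1{1+c+c'}.
$$
The right side is the Gumbel-Max value, and neither side depends on $n$ or $z$. ∎

### A.4 Proof of Corollary 1

The observed and counterfactual trajectories are functions of the initial state, the policies' randomness, and the $H$ response vectors on $\mathcal A$. Given the inputs, the response vectors are independent. Total variation is subadditive over products and does not increase under maps. So the joint law of the two trajectories is, in expectation over the inputs, within $H\Delta_n(\mathcal A)$ of its Gumbel-Max counterpart.

The observed trajectory has the same law in both models. The distance between the joint laws therefore equals the expected distance between the conditional laws of the counterfactual trajectory. ∎

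### A.5 Proof of Theorem 2

Let $a(y,x)=c_*p^*(y)\prod_iz_i(x_i)$. For each survivor state $\omega$, consider the intervention that sets every coordinate to its value in $\omega$ and has survival odds $a(\omega)$. Call $\omega$ *active* if the patient survives this intervention. By (S1), any survivor state produced by an intervention with odds at most $a$ is active. In particular, on $\mathcal E$ the states $S_I$ and $S_{I'}$ are distinct and both active.

Fix $D\subseteq\{1,\dots,n\}$ and $v\in\mathcal X^D$. Let $N$ count the active states with $x_D=v$, and put $s=c_*\prod_{i\in D}z_i(v_i)$.

Each $\omega$ is active with probability at most $a(\omega)$, so $\mathbb EN\le s$. The function $a\,\mathbf 1\{x_D=v\}$ is itself the odds function of an intervention, whose outcome is active whenever it is not $\dagger$. So $\mathbb P(N\ge1)\ge s/(1+s)$. Hence
$$
\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)\le s^2.
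$$
Summing over $v$ gives
$$\mathbb P(\mathcal E\text{ and the backgrounds agree on }D)\le c_*^2\prod_{i\in D}\kappa_i.$$

For $\theta\ge0$, multiply by $(e^\theta-1)^{|D|}$ and sum over $D$. By Hoeffding's lemma,
$$
\mathbb E\big[e^{\theta A}\mathbf 1_{\mathcal E}\big]\le c_*^2\prod_i\big(1+(e^\theta-1)\kappa_i\big)\le c_*^2\exp\Big(\theta\sum_i\kappa_i+\frac{n\theta^2}8\Big).
$$
Markov's inequality with $\theta=4u/n$ gives the result. ∎
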